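\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\D}{{\mathscr D}}
\newcommand{\one}{{\mathbf 1}}

\title[Drifting processes and rates across sites]{A limitation on inferring phylogenies by any method when the substitution process drifts and site rates vary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The LogDet distance recovers an evolutionary tree however the substitution process changes along its edges, provided that all sites evolve at one rate. Other distances allow a known distribution of rates across sites, provided that one reversible process operates throughout. We show that no method can combine these two guarantees. Suppose that the rate distribution is known and has infinite support (for example, a gamma distribution of given shape), and let the rate matrix change finitely many times along an edge. For any fixed number of taxa, {\em arbitrarily small} changes of this kind let every binary tree produce the same open set of site pattern distributions. In particular, when interior edges are sufficiently short, data from one tree can follow exactly the usual time-reversible model on any other tree. If large changes are allowed and rates are gamma distributed, then every tree produces {\em every} strictly positive distribution, provided either that the shape parameter is free or that two states have been merged (as in RY-coding). For pairwise comparisons, two distinct positive rates already suffice to make different quartet trees indistinguishable at suitable parameter values. In the other direction, for a known gamma shape and unmerged states, time-reversible data from a binary tree whose branch lengths are scaled down far enough cannot be imitated on any other tree.
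\end{abstract}
\maketitle

\section{Introduction}

Two departures from the simplest models of sequence evolution turn up in most studies of distantly related taxa. Sites evolve at different rates, and the substitution process (most visibly, the base composition) changes over time and between lineages. Each has a satisfactory theory when it occurs alone. If all sites share one rate, the LogDet transformation recovers the tree whatever happens to the process \cite{lake, lock, ste94}. If one reversible process operates throughout, a known distribution of rates can be corrected for \cite{wad}, and for DNA a gamma distribution of unknown shape can be identified along with the tree \cite{aar}. Models with both features are used in data analysis \cite{bla, yan}, but no general distance correction has been found for them (see the discussion in \cite{ar}).

Our starting point is a paper of Steel \cite{ste09}, which singles out these two cases as the main ones with an additive distance. It shows that the second case is fragile: under the equal input model with an unknown gamma shape, two trees can have identical pairwise distributions. That failure belongs to pairwise methods only, and it disappears once the shape is known (see also \cite{wu}). Here we ask what happens when the two cases are put together, and we find a failure that survives both remedies. Even with a known gamma shape and the full distribution of site patterns, an arbitrarily weak drift of the rate matrix along the pendant edges can erase sufficiently short interior edges and replace them by those of any other tree (Theorem~\ref{main}). With unrestricted drift, and either a free shape parameter or recoded states, the data place no restriction on the tree at all (Theorem~\ref{universal}). We also show that, among distributions of positive rates, a distance that is valid for all processes exists only when the rate is constant (Theorem~\ref{pairs}).

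The mechanism is easy to describe. A fast site remembers only the recent past of its lineage, while a slow site remembers more. If the process changes with time, the state at a leaf therefore carries information about the rate of the site. All the leaves share that rate, and so they become correlated for a reason that has nothing to do with ancestry. The work lies in showing that these correlations can be steered exactly, and in all directions at once.

Several earlier results are related to ours. The closest is due to Baake \cite{baa}, who showed that a general Markov process with invariable sites can give equal pairwise distributions on two trees; that model is nonetheless generically identifiable from the full distribution \cite{ar}. Full distributions on different trees were matched in \cite{ssh} by choosing a rate distribution to suit each tree, and in \cite{mat, sv} by giving classes of sites their own branch lengths. In Theorem~\ref{main} the rate distribution is prescribed, and sites differ in nothing but their rate. Identifiability on large trees is known for generic finite mixtures \cite{rs} and, under regularity conditions, for a homogeneous process with a general rate distribution \cite{mr}.

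The proofs borrow ideas from two other subjects. Steering a continuum of systems by one input is the topic of ensemble control \cite{abs, li}, and our way of passing from a singular point to a regular one is in the spirit of Coron's return method \cite{cor}. The threshold test in Theorem~\ref{universal} is a continuous-time version of the `tribes' test by which a branching program of width three detects the bias of a coin \cite{bv}.

\section{Definitions and observations}

Let $\Omega$ be a set of $r\geq 2$ states. A {\em tree} is a phylogenetic tree with leaf set $X=\{1,\ldots,n\}$. It is rooted at a vertex with at least two children, but trees are compared as unrooted trees. A {\em site pattern} is an element $(x_1,\ldots,x_n)$ of $\Omega^n$. Distributions are row vectors, $\|\cdot\|$ is the $\ell_1$ norm, and $\one$ is the column vector of ones.

A {\em rate matrix} is an $r\times r$ matrix with strictly positive off-diagonal entries and zero row sums. It is {\em reversible} if its off-diagonal entries have the form $s_{xy}p_y$, with $s$ symmetric and $p$ positive. An {\em equal input} matrix is a positive multiple of $\one\pi-I$, for a strictly positive distribution $\pi$.

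A {\em process} on a tree $\T$ consists of a strictly positive root distribution, a length $l_e>0$ for each edge $e$, and a division of each edge into finitely many pieces, each with its own rate matrix. If the pieces of $e$, read away from the root, have lengths $t_1,\ldots,t_m$ and matrices $Q_1,\ldots,Q_m$, then a site of rate $R$ has transition matrix
$$M_e(R)=\exp(Rt_1Q_1)\cdots\exp(Rt_mQ_m)$$
on that edge. Let $P_R$ be the resulting distribution of site patterns. The rate $R$ is drawn from a distribution $\D$ on $[0,\infty)$, which we assume to have a finite positive mean. The process {\em produces} the distribution
$$P=\EE[P_R],$$
which is strictly positive. Sites are independent, so $P$ is all that can be learned from sequences of any length. We write $J_{ij}$ for the joint distribution of $(x_i,x_j)$ under $P$. Gamma distributions have mean $1$ and shape $k$.

For a reversible $Q$ with stationary distribution $\pi$, the {\em standard process} $(\T,l,Q)$ has root distribution $\pi$ and uses $Q$ everywhere. This is the general time-reversible (GTR) model. The distribution $P(\T,l)$ that it produces does not depend on the root, which we place at a vertex of degree at least three. An {\em $\eta$-perturbation} of $(\T,l,Q)$ is a process that differs from it only in the rate matrices on the pendant edges, each of which is within $\eta$ of $Q$ in every entry.

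Three facts set the scene.

\medskip
\noindent{\bf Fact One: } If $\D$ is a point mass, then for every process the LogDet (or paralinear) transformation of the $J_{ij}$ determines the tree \cite{lake, lock, ste94}.

\medskip
\noindent{\bf Fact Two: } If $\D$ is known, then for every standard process the $J_{ij}$ can be transformed into a distance that is additive on the tree \cite{wad}.

\medskip
\noindent{\bf Fact Three: } The processes defined above are exactly those obtained by deleting taxa from processes that have one rate matrix per edge.

\medskip
For Fact Three, attach an extra leaf at each point where the rate matrix changes; conversely, deleting a leaf joins two edges into one. Thus if the rate matrix can change at a speciation, and some species are extinct or unsampled, then it can change inside an edge (compare \cite{sum}). Changes inside edges are also modelled directly in \cite{bla}. By Fact One they do no harm when all sites have the same rate.

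\section{Results}

Our first theorem concerns processes that are as close as we like to the standard one.

\begin{theorem}
\label{main}
Suppose that $\D$ has infinite support. Fix $n\geq 4$, a reversible rate matrix $Q$ with stationary distribution $\pi$, a tree $\T_0$ (not necessarily binary) with branch lengths $l^0$, and $\eta>0$. Then there is an $\epsilon>0$ with the following property.

Let $\T$ be $\T_0$ or any refinement of it, with branch lengths satisfying $|l_e-l^0_e|\leq\epsilon$ for all $e$, where $l^0_e=0$ for an edge absent from $\T_0$. Then every distribution $P$ with $\|P-P(\T_0,l^0)\|\leq\epsilon$ is produced by an $\eta$-perturbation of $(\T,l,Q)$. The perturbation can be chosen to satisfy any one of these conditions:
\begin{itemize}
\item[(a)] each of its rate matrices has the form $Q+\one v$, for a row vector $v$ with sum zero;
\item[(b)] each of its rate matrices is reversible;
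\item[(c)] each of its rate matrices has stationary distribution $\pi$, provided that $r\geq3$ and that every one-leaf marginal of $P$ is $\pi$.
\end{itemize}

If $\D$ has no mass at $0$, there are also $\epsilon, L>0$ such that, for every tree $\T$ and all branch lengths $l$ that are at least $L$ on the pendant edges, every distribution $P$ with $\|P-\pi^{\otimes n}\|\leq\epsilon$ is produced by an $\eta$-perturbation of $(\T,l,Q)$. Here either of (a) and (b) can be required.
\end{theorem}

Taking $\T_0$ to be the star tree gives the following consequence.

\begin{corollary}
\label{mislead}
Let $\D,n,Q$ and $\eta$ be as in Theorem~\ref{main}, and fix $n$ pendant branch lengths. Let $(\T,l)$ and $(\T',l')$ be any two binary trees with these pendant lengths and with sufficiently short interior edges. Then some $\eta$-perturbation of $(\T,l,Q)$ produces exactly the standard distribution $P(\T',l')$. If $\D$ has no mass at $0$, the same holds for arbitrary interior lengths when all pendant edges of both trees are sufficiently long.
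\end{corollary}

{\bf Remarks:} The two trees need not have any interior edge in common. Sequences generated on $\T$ by this perturbation have exactly the law of GTR sequences on $\T'$, with the same $\D$. Any method that is consistent for the standard model therefore converges to the wrong tree, and no test of model fit or of compositional homogeneity can give a warning. Condition (c) shows that for DNA this can happen even if the base composition is the same at all times and at all rates. If $Q$ is an equal input matrix, as in \cite{ste09}, condition (a) says that nothing but the base frequencies drift.

The coincidence is not confined to a set of measure zero. The theorem gives an open set of distributions, each of which is produced on every binary tree, and the proof uses a number of pieces that is bounded over this set. So generic identifiability of the tree fails in a model with finitely many parameters. For the same reason that model has no phylogenetic invariants beyond those implied by $\sum_xP(x)=1$.

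Infinite support is needed if the theorem is to hold for all $n$. With finitely many rates, $P$ is a polynomial function of $O(n)$ matrix entries, and for large $n$ these cannot fill an open set.

\medskip
{\em Proof of Theorem~\ref{main}:}

\noindent We use two lemmas, both proved in the Appendix. The first is a standard consequence of Brouwer's theorem, and turns approximate imitation into exact imitation.

\begin{lemma}
\label{brouwer}
Let $B$ be the closed ball of radius $2\delta$ about a point $P_0$ of a finite-dimensional normed affine space. Let $\Psi$ be a continuous map from $B$ into that space with $\|\Psi(Y)-Y\|\leq\delta$ for all $Y\in B$. Then $\Psi(B)$ contains every $P$ with $\|P-P_0\|\leq\delta$.
\end{lemma}

Let $\A$ be the algebra of functions of $R$ that are finite sums $\sum_j c_je^{-a_jR}$, with $c_j$ real and $a_j\geq0$. A nonzero member of $\A$ has only finitely many real zeros. Call a subspace $\F\subseteq\A$ {\em separating} if for each nonzero $w\in\A$ there is a $\phi\in\F$ with $\EE[\phi w]\neq0$. Given functions $\phi_1,\ldots,\phi_m$ and $S\subseteq\{1,\ldots,m\}$, write $\phi_S=\prod_{h\in S}\phi_h$.

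\begin{lemma}
\label{moments}
Let $\F_1,\ldots,\F_m$ be separating, and let $w_1,\ldots,w_q\in\A$ be linearly independent. Then there are finite-dimensional subspaces $\G_h\subseteq\F_h$, and a continuous map $y\mapsto(\phi_1,\ldots,\phi_m)\in\prod_h\G_h$ defined for all sufficiently small real arrays $y=(y_{S,j})$, such that
$$\EE[\phi_Sw_j]=y_{S,j}\quad\mbox{for all nonempty $S\subseteq\{1,\ldots,m\}$ and all $j$.}$$
\end{lemma}

{\bf Step 1: Blocks.} Since $Q$ is reversible, it has right eigenvectors $\psi_0=\one,\psi_1,\ldots,\psi_{r-1}$ that are orthonormal with respect to $\pi$. Write the eigenvalues as $-\lambda_a$, where $\lambda_0=0$ and $\lambda_a>0$ for $a\geq1$. Let $\omega_0=\pi,\omega_1,\ldots,\omega_{r-1}$ be the dual basis of row vectors, and put $E_{ab}=\psi_a\omega_b$. Then $Q=-\sum_a\lambda_aE_{aa}$, and $E_{ab}E_{cd}$ equals $E_{ad}$ if $b=c$ and is zero otherwise. Also $E_{ab}\one=0$ for $b\geq1$, and $\pi E_{ab}=0$ for $a\geq1$.

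Let $a\neq b$ and $b\geq1$. A {\em block of type $(a,b)$} is a portion of an edge, of length $2\tau$, that carries the matrix
$$Q+\sigma E_{bb}+u(t)E_{ab}\qquad(0\leq t\leq\tau)$$
on its first half and $Q-\sigma E_{bb}$ on its second half. The {\em control} $u$ is a real step function. We take $\sigma=0$ if $\lambda_a\neq\lambda_b$. Otherwise we fix $\sigma>0$ so small that $Q\pm\sigma E_{bb}$ are rate matrices within $\eta/2$ of $Q$. In either case $\beta:=\lambda_a-\lambda_b+\sigma\neq0$, and for small controls all the matrices in the block are rate matrices within $\eta$ of $Q$.

Expand the transition matrix of the block in powers of $u$. Terms of degree two or more vanish, because $E_{ab}E_{cc}E_{ab}=0$ for every $c$. The transition matrix is therefore exactly
\begin{equation}
\label{block}
e^{2R\tau Q}+\phi(R)E_{ab},\qquad \phi(R)=\int_0^\tau R\,u(t)\,e^{-R(2\lambda_b\tau+\beta t)}\,dt.
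\end{equation}
As $t$ runs through $[0,\tau]$, the number $2\lambda_b\tau+\beta t$ runs through an interval $H\subset(0,\infty)$ of positive length. The functions $\phi$ obtained from step functions $u$ form the space
\begin{equation}
\label{space}
\F={\rm span}\{e^{-\theta R}-e^{-\theta'R}:\theta,\theta'\in H\}\subseteq\A.
\end{equation}

This space is separating. Indeed, suppose that $w\in\A$ and $\EE[\phi w]=0$ for all $\phi\in\F$. Then $\theta\mapsto\EE[we^{-\theta R}]$ is constant on $H$, and hence on $(0,\infty)$ by analyticity. By uniqueness of Laplace transforms, the signed measure $w\,d\D$ is concentrated at $0$. So $w$ vanishes at every positive point of the support of $\D$. There are infinitely many such points, and thus $w=0$.

\medskip
{\bf Step 2: The directions that blocks can reach.} We treat (a) and (c) first. At the leaf end of each pendant edge of $\T_0$, place the following consecutive blocks.
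\begin{itemize}
\item For (a): one block of each type $(0,b)$.
\item For (c): a list containing one block of each type $(a,b)$ with $a,b\geq1$, followed by a second copy of this list.
\end{itemize}
Their rate matrices satisfy (a) and (c), respectively. Choose $\tau$ so that the blocks fill less than half of each pendant edge, and number all the blocks $1,\ldots,m$.

Let $p_R$ be the joint distribution of the $n$ states that enter the first blocks, at a site of rate $R$, and put $P_0=P(\T_0,l^0)$. Multiplying out the matrices (\ref{block}), we see that the perturbed process produces
\begin{equation}
\label{expand}
P_0+\sum_{S\neq\emptyset}\EE[\phi_S(R)\,v_S(R)].
\end{equation}
Here the vector $v_S(R)$ is obtained from $p_R$ by applying $E_{ab}$ for each block in $S$, where $(a,b)$ is its type, and $e^{2R\tau Q}$ for each other block. Its entries lie in $\A$ and do not depend on the controls.

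The vectors $\omega_c=\omega_{c_1}\otimes\cdots\otimes\omega_{c_n}$ form a basis of the space of functions on $\Omega^n$. The coefficient of $\omega_c$ in a distribution is the expected value of $\prod_i\psi_{c_i}(x_i)$. Call $\{i:c_i\neq0\}$ the {\em support} of $c$. For (a), let $Z$ be the span of the $\omega_c$ with nonempty support; these are the vectors with sum zero. For (c), let $Z$ be the span of the $\omega_c$ with support of size at least two; these are the vectors whose one-leaf marginals vanish. We claim that
\begin{equation}
\label{span}
Z\subseteq{\rm span}\{v_S(0):S\neq\emptyset\}.
\end{equation}

Let $\omega_b$ be one of the basis vectors of $Z$, and let $A$ be the support of $b$. Applying $E_{a_ib_i}$ to $p_0$ at each leaf $i\in A$, and the identity at the other leaves, gives
\begin{equation}
\label{lead}
\Big(\sum_x p_0(x)\prod_{i\in A}\psi_{a_i}(x_i)\Big)\omega_b+\big(\mbox{terms $\omega_c$ whose support strictly contains $A$}\big).
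\end{equation}
It is enough to choose the $a_i$ so that (\ref{lead}) is one of the $v_S(0)$ and its leading coefficient is nonzero, since (\ref{span}) then follows by downward induction on $|A|$.

For (a), take every $a_i=0$. The coefficient is $1$, and $S$ consists of one block for each leaf of $A$.

For (c), any choice with all $a_i\geq1$ gives one of the $v_S(0)$. If $a_i\neq b_i$ we use one block at leaf $i$. If $a_i=b_i$ we use $E_{a_ia_i}=E_{a_ig}E_{ga_i}$ with $g\notin\{0,a_i\}$, which is possible because $r\geq3$ and the list occurs twice. Under $p_0$ all leaves have the same state, with distribution $\pi$. Since $r\geq 3$, some state has probability $\alpha<\frac12$. Its indicator function minus $\alpha$ lies in the span of $\psi_1,\ldots,\psi_{r-1}$, and has $|A|$-th moment
$$\alpha(1-\alpha)^{|A|}+(1-\alpha)(-\alpha)^{|A|}>0,$$
as $|A|\geq2$. Expanding this moment in the $\psi_a$ shows that some choice of the $a_i\geq1$ has a nonzero coefficient. This proves (\ref{span}).

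\medskip
{\bf Step 3: Exact imitation on $\T_0$.} Choose linearly independent $w_1,\ldots,w_q\in\A$ and constant vectors $v_{S,j}$ with $v_S(R)=\sum_jw_j(R)v_{S,j}$ for all $S$. Then (\ref{expand}) becomes
$$P_0+\sum_{S\neq\emptyset}\sum_j\EE[\phi_Sw_j]\,v_{S,j}.$$
By (\ref{span}), for $Y\in P_0+Z$ we can choose an array $y$, depending linearly on $Y-P_0$, such that $\sum_{S,j}y_{S,j}v_{S,j}=Y-P_0$.

Apply Lemma~\ref{moments} to the spaces (\ref{space}) of the $m$ blocks, and restrict the resulting map to a closed cube about $0$. Choose a control for each member of a basis of $\G_h$, and extend linearly. We obtain controls that are step functions on a fixed finite partition, depend continuously on the array, and are bounded on the cube.

These controls need not be small. However, multiplying all of them by $\xi$ multiplies $\EE[\phi_Sw_j]$ by $\xi^{|S|}$. Fix $\xi\in(0,1]$ so small that the scaled controls always give an $\eta$-perturbation. If $Y$ is close enough to $P_0$, the array $(\xi^{-|S|}y_{S,j})$ lies in the cube. Take its controls and multiply them by $\xi$. The resulting process produces $Y$.

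Thus there is a $\delta>0$ such that each $Y$ in the ball $B$ of radius $2\delta$ about $P_0$ in $P_0+Z$ is produced on $\T_0$, by an $\eta$-perturbation that depends continuously on $Y$.

\medskip
{\bf Step 4: Changing the tree.} Put the same blocks, with the same controls, at the ends of the pendant edges of $(\T,l)$. They fit if $\epsilon$ is small. Let $\Psi(Y)$ be the distribution produced. The map $\Psi$ is continuous and takes values in $P_0+Z$; for (c) this holds because every rate matrix preserves $\pi$.

Let $p'_R$ be the distribution of the states entering the blocks on $\T$. A stochastic matrix does not increase $\ell_1$ distance, so
\begin{equation}
\label{close}
\|\Psi(Y)-Y\|\leq\EE\|p'_R-p_R\|.
\end{equation}
Regard $\T_0$ as $\T$ with some edges of length zero. Changing one branch length by at most $\epsilon$ changes $p_R$ by at most $2R\epsilon\max_x|Q_{xx}|$. There are fewer than $2n$ edges and $\EE[R]<\infty$, so the right side of (\ref{close}) is at most $\delta/2$ for small $\epsilon$. Taking also $\epsilon\leq\delta$, Lemma~\ref{brouwer} proves the first assertion with condition (a) or (c).

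For long pendant edges, carry out Steps 2 and 3 for (a) with $p_R=P_0=\pi^{\otimes n}$, and with the blocks filling the last unit of length of each pendant edge. (For (a), those steps used nothing about the distribution $p_R$ except that its entries lie in $\A$.) If all pendant lengths are at least $L$, then
$$\|p'_R-\pi^{\otimes n}\|\leq n\max_x\|(e^{R(L-1)Q})_{x,\cdot}-\pi\|,$$
whatever the rest of the tree may be. If $\D$ has no mass at $0$, the expected value of this bound tends to zero as $L\to\infty$. So (\ref{close}) is again at most $\delta/2$ for large $L$, and Lemma~\ref{brouwer} applies.

\medskip
{\bf Step 5: Reversible matrices.} For $x\neq y$, let $N_{xy}$ have entry $1$ in position $(x,y)$, entry $-1$ in position $(x,x)$, and zeros elsewhere. Write the off-diagonal entries of $Q$ as $s_{xy}p_y$, and fix a small $\gamma>0$. Adding $h/\gamma$ to $s_{xy}=s_{yx}$ and $\gamma$ to $p_y$ gives one reversible matrix, and subtracting these amounts gives another. Their average is $Q+hN_{xy}$.

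Any rate matrix $Q'$ is the average of the $r(r-1)$ matrices $Q+h_{xy}N_{xy}$, where $h_{xy}=r(r-1)(Q'-Q)_{xy}$. Hence there is an $\eta'>0$ such that each $Q'$ within $\eta'$ of $Q$ is the average of $2r(r-1)$ reversible rate matrices that are within $\eta$ of $Q$ and depend continuously on $Q'$.

Carry out the construction for (a) with $\eta'$ in place of $\eta$. Then replace each piece of each block by $K$ cycles through the corresponding reversible matrices, giving them equal lengths and keeping the total length fixed. By the Lie product formula, for each $R$ the transition matrices converge to the original ones as $K\to\infty$, uniformly in $Y\in B$. By dominated convergence, $\Psi$ changes by at most $\delta/2$ when $K$ is large. The new map is continuous and satisfies the hypothesis of Lemma~\ref{brouwer}. This gives (b) in both assertions, and completes the proof.
\hfill$\Box$

\medskip
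We next remove the requirement that the drift be small. A {\em proper recoding} is a map from $\Omega$ onto a set $\Omega'$ that is not one-to-one, applied to the state at every leaf. Examples are RY-coding of DNA, the grouping of amino acids into classes, and the translation of codons into amino acids.

\begin{theorem}
\label{universal}
Let $\T$ be any tree with $n$ leaves, and prescribe the root distribution and the process on the interior edges in any way. Suppose that rates are gamma distributed.
\begin{itemize}
\item[(i)] Let $P$ be any strictly positive distribution on $\Omega^n$. For every sufficiently small shape $k$, the lengths and pieces of the pendant edges can be chosen, using only equal input matrices, so that the process produces $P$.
\item[(ii)] Fix any shape $k>0$ and any proper recoding, and let $P$ be any strictly positive distribution on $(\Omega')^n$. The lengths and pieces of the pendant edges can be chosen, using only reversible matrices, so that the recoded site patterns have distribution $P$.
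\end{itemize}
\end{theorem}

{\bf Remarks:} In both settings all trees produce the same set of distributions, namely all the strictly positive ones. No signal, however strong, excludes any tree, and this is so for every number of taxa. Part (i) is the setting of \cite{ste09} (equal input, unknown shape) with the base frequencies allowed to change. Part (ii) is of interest because recoding is a common precaution against compositional change \cite{phi}. Note that the process runs on $\Omega$, and only the observations are recoded.

\medskip
{\em Proof of Theorem~\ref{universal}:}

\noindent List the patterns (recoded patterns, for (ii)) as $x^1,\ldots,x^M$. Choose $\delta>0$ so that the closed ball $B$ of radius $2\delta$ about $P$, among vectors with sum one, contains only strictly positive distributions. For $Y\in B$ put $U_j=Y(x^1)+\cdots+Y(x^j)$, with $U_0=0$.

The plan is to divide the rates into $M$ intervals, the $j$th having probability close to $Y(x^j)$, and to make each leaf $i$ show the state $x^j_i$ when the rate lies in the $j$th interval. If the resulting distribution $\Psi(Y)$ is continuous in $Y$ and always within $\delta$ of $Y$, then Lemma~\ref{brouwer} finishes the proof.

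\medskip
{\bf Part (i):} Let $A_j=[U_{j-1},U_j)$ for $j<M$, and $A_M=[U_{M-1},\infty)$. Fix $\gamma>0$ such that $2(n+1)\gamma<\delta$ and $\gamma<U_1$ throughout $B$. Give each pendant edge length $\gamma^{-1/k}$. At distance $t$ from leaf $i$, where $t^{-k}\in A_j$, use the matrix $\one\pi'-I$, in which $\pi'$ puts mass $1-\gamma$ on $x_i^j$ and spreads mass $\gamma$ uniformly. Each pendant edge then has $M$ pieces, whose lengths are continuous in $Y$.

Along such an edge, events occur at rate $R$, and each event redraws the state from the current $\pi'$. The last event before leaf $i$ lies at distance $\xi_i/R$ from it, where $\xi_i$ is a standard exponential variable independent of $R$. Put $V_i=(R/\xi_i)^k$. The edge has no event if $V_i<\gamma$; otherwise its last event falls in piece $j$ when $V_i\in A_j$.

Now let $k\to0$. For $0<v\leq1$,
$$\PP(R^k\leq v)=\frac{1}{\Gamma(k)}\int_0^{kv^{1/k}}t^{k-1}e^{-t}\,dt=(1+o(1))\frac{k^kv}{\Gamma(k+1)}\longrightarrow v.$$
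So the distribution function of $R^k$ converges uniformly to that of the uniform distribution on $[0,1]$. Also $V_i-R^k\to0$ in probability, since $\xi_i^k\to1$.

It follows that $\PP(R^k\in A_j)\to Y(x^j)$ uniformly on $B$. Moreover, outside an event of probability at most $\gamma+o(1)$, uniformly on $B$, every $V_i$ exceeds $\gamma$ and lies in the same interval $A_j$ as $R^k$. In that case the pattern is $x^j$, except with probability at most $n\gamma$. Hence $\|\Psi(Y)-Y\|\leq2(n+1)\gamma+o(1)$, which is less than $\delta$ for all small $k$.

\medskip
{\bf Part (ii):} Choose a state $z$ that has the same image as some other state. Represent each element of $\Omega'$ by a preimage other than $z$, so that the $x_i^j$ are now states different from $z$. Define $\infty=\theta_0>\theta_1>\cdots>\theta_M=0$ by $\PP(R>\theta_j)=U_j$. The thresholds $\theta_1,\ldots,\theta_{M-1}$ are continuous in $Y$, and stay in a compact subset of $(0,\infty)$.

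For the moment we allow idealised pieces. Let $[x\to y;t]$ be a piece of length $t$ with the matrix $N_{xy}$ from Step 5. It moves a site from $x$ to $y$ with probability $1-e^{-Rt}$ and does nothing else. We allow $t=\infty$. For distinct states $x,y\neq z$, let ${\rm Test}(x,y,\theta)$ consist of $K$ repetitions of
$$[x\to z;\ (\log K)/\theta],\qquad[x\to y;\ \infty],\qquad[z\to x;\ \infty].$$
One repetition takes a site in state $x$ to $y$ with probability $K^{-R/\theta}$, and otherwise returns it to $x$. It has no effect on states other than $x$ and $z$. A site that enters the test in state $x$ therefore leaves in state $y$ with probability
\begin{equation}
\label{test}
1-\big(1-K^{-R/\theta}\big)^K,
\end{equation}
and otherwise leaves in state $x$. For any $\gamma>0$, as $K\to\infty$, this probability tends uniformly to $1$ on $R/\theta\leq1-\gamma$ and to $0$ on $R/\theta\geq1+\gamma$.

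Begin the pendant edge of leaf $i$ with the pieces $[x\to x_i^1;\infty]$ for all $x\neq x^1_i$. Follow them by ${\rm Test}(x_i^j,x_i^{j+1},\theta_j)$ for $j=1,\ldots,M-1$, omitting those with $x^j_i=x_i^{j+1}$. Consider a site with $\theta_j<R<\theta_{j-1}$. With probability tending to one, the tests numbered below $j$ carry it from $x_i^1$ to $x_i^j$, and the remaining tests leave it there. The probability that $|R/\theta_j-1|<\gamma$ for some $j$ tends to zero with $\gamma$, uniformly on $B$. So by (\ref{test}) we can fix $K$ with $\|\Psi(Y)-Y\|\leq\delta/3$ on $B$.

There are now finitely many pieces. Since $R>0$ almost surely, replacing each infinite length by a large finite one changes $\Psi$ by at most $\delta/3$. Finally, $N_{xy}$ is a limit of reversible rate matrices: take $s_{xy}=s_{yx}=p_y=1$, and let all the other entries of $s$ and $p$ tend to zero. All lengths are bounded on $B$, so replacing each $N_{xy}$ by a close enough reversible rate matrix changes $\Psi$ by at most a further $\delta/3$. The resulting process is continuous in $Y$, as required.
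\hfill$\Box$

\medskip
In practice the gamma distribution is often replaced by a few rate categories, and Theorem~\ref{main} then does not apply. Our third result shows that two categories are already too many for pairwise methods.

\begin{theorem}
\label{pairs}
Suppose that the support of $\D$ contains at least two positive numbers. Let $Q=\one\pi-I$ be an equal input matrix on $r\geq2$ states, and fix $d,\eta>0$. Give the quartet tree $12|34$ interior length $\epsilon$, pendant lengths $d/2-\epsilon$ at leaves $1$ and $2$, and pendant lengths $d/2$ at leaves $3$ and $4$. For every sufficiently small $\epsilon>0$, its standard process has an $\eta$-perturbation with the same six matrices $J_{ij}$ as the standard process on the star tree with all branch lengths $d/2$.
\end{theorem}

{\bf Remarks:} By relabelling, all three quartet trees produce these same matrices. Together with Fact One, this shows that for a known $\D$ on $(0,\infty)$, pairwise comparisons determine the tree for all processes if and only if $\D$ is a point mass. In particular, LogDet has no correction for gamma or discrete gamma rates. By Fact Three, no transformation of $J_{ij}$ can be additive (with positive edge weights) on all trees even for processes with one rate matrix per edge.

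\medskip
{\em Proof of Theorem~\ref{pairs}:}

\noindent We use the blocks of Step 1, with $\lambda_a=1$ for all $a\geq1$, and with $\tau$ so small that the blocks below have total length at most $d/4$ on each edge. Formulas (\ref{block}) and (\ref{space}) do not depend on $\D$.

Let $R_1\neq R_2$ be positive points of the support of $\D$. The functions $1$, $e^{-\theta R_1}$ and $e^{-\theta R_2}$ of $\theta$ are linearly independent on any interval, so evaluation at $R_1$ and $R_2$ maps each space (\ref{space}) onto ${\mathbb R}^2$. We can therefore impose one homogeneous linear condition on $\phi$ and still have $\phi\neq0$ with positive probability. In this way, choose bounded functions $f$ and $g$, neither almost surely zero, with
\begin{equation}
\label{fg}
\EE[fe^{-Rd}]=0,\qquad\EE[g]=0.
\end{equation}
Here $f=e^{2R\tau}\phi$ comes from a block of type $(a,b)$ with $a,b\geq1$ (we use the same $\sigma$ for all these types), and $g=\phi$ comes from a block of type $(0,b)$.

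For $i=1,2$, let $B_i$ be a strictly upper triangular matrix and $m_i$ a row vector, both indexed by $1,\ldots,r-1$. On the pendant edge of leaf $i$ place one block of each type $(a,b)$ with $1\leq a<b$, in order of decreasing $a$, using $(B_i)_{ab}$ times the control for $f$. In this order, all products of two of the matrices $E_{ab}$ vanish. End the edge with a block of type $(0,b)$ that has the control for $g$, and in which $\omega_b$ is replaced by $\sum_c(m_i)_c\omega_c$. Formula (\ref{block}) still applies, because this vector lies in the same eigenspace. With $l=d/2-\epsilon$, the transition matrix $M_i(R)$ of the edge satisfies
$$M_i(R)\psi_b=e^{-Rl}\sum_{a\geq1}(I+fB_i)_{ab}\,\psi_a+g\,(m_i)_b\one\qquad(b\geq1).$$

By (\ref{fg}), every leaf has marginal distribution $\pi$. So $J_{ij}$ is determined by the matrix $C_{ij}$ of expected values of $\psi_b(x_i)\psi_c(x_j)$, for $b,c\geq1$. On the star tree each $C_{ij}$ equals $\mu(d)I$, where $\mu(t)=\EE[e^{-Rt}]$. In the perturbed process $C_{34}=\mu(d)I$. Conditioning on the state at the common neighbour of leaves $1$ and $2$, we also find
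$$C_{ij}=\EE[e^{-Rd}(I+fB_i)^{\top}]=\mu(d)I\qquad(i\in\{1,2\},\ j\in\{3,4\}),$$
and
$$C_{12}=\mu(2l)I+c_1(B_1^{\top}+B_2)+c_2B_1^{\top}B_2+\EE[g^2]\,m_1^{\top}m_2,$$
where $c_1=\EE[fe^{-2Rl}]$ and $c_2=\EE[f^2e^{-2Rl}]$.

As $\epsilon\to0$, the number $c_2$ has a positive limit, $c_1=O(\epsilon)$ by (\ref{fg}), and $\mu(2l)-\mu(d)$ is positive and of exact order $\epsilon$. Rescale $g$, by a bounded factor, so that $\EE[g^2]=c_2$. Put
$$\kappa=\frac{c_1}{c_2},\qquad\zeta^2=\frac{\mu(2l)-\mu(d)}{c_2}-\kappa^2,\qquad\nu=\frac{\kappa}{\zeta}.$$
For small $\epsilon$ we can take $\zeta>0$, and both $\zeta$ and $\nu$ are $O(\sqrt\epsilon)$. The remaining condition $C_{12}=\mu(d)I$ becomes
\begin{equation}
\label{need}
(\zeta\nu I+B_1)^{\top}(\zeta\nu I+B_2)+m_1^{\top}m_2=-\zeta^2I.
\end{equation}
We solve it by setting, for $a<b$ and with $0^0=1$,
\begin{align*}
(B_1)_{ab}&=\zeta(1+\nu^2)\nu^{b-a-1}, & (B_2)_{ab}&=-\zeta(1+\nu^2)(-\nu)^{b-a-1},\\
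(m_1)_b&=\zeta(1+\nu^2)\nu^{b-1}, & (m_2)_b&=-\zeta(-\nu)^{b-1}.
\end{align*}

To check the $(b,c)$ entry of (\ref{need}), let $j=\min\{b,c\}$ and write the matrix product as a sum over rows $a\leq j$. The rows $a<j$ form a geometric series, and together with $m_1^{\top}m_2$ they contribute
$$-\zeta^2(1+\nu^2)\nu^{b-j}(-\nu)^{c-j}.$$
If $b\neq c$, row $j$ contributes the negative of this. If $b=c$, it contributes $\zeta^2\nu^2$, for a total of $-\zeta^2$. So (\ref{need}) holds. All the controls are $O(\sqrt\epsilon)$, and thus the process is an $\eta$-perturbation when $\epsilon$ is small.
\hfill$\Box$

\medskip
Finally, we show that some hypothesis like those of Theorem~\ref{universal} is needed. The test in part (ii) used a spare state $z$. When the shape is known and every state is observed, some signals cannot be forged.

\begin{proposition}
\label{positive}
Fix $n$, $r$, a gamma shape $k$, and $c>0$. There is a constant $C$ with the following property. Suppose that a process on a tree $\T$ gives probability at least $c$ to each of the $r$ constant patterns, and total probability $\delta$ to the other patterns. If a pattern that uses exactly two states has probability greater than $C\delta^2$, then the bipartition of $X$ that it defines is a split of $\T$.
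\end{proposition}

{\bf Remark:} Take a standard process on a binary tree, and multiply all its branch lengths by a small factor $\alpha$. Then $\delta=O(\alpha)$, while each split of the tree has a pattern with probability of exact order $\alpha$. So for small $\alpha$, no process on another tree with the same gamma shape produces this distribution, or any distribution close enough to it. Thus Corollary~\ref{mislead} also needs some restriction on the branch lengths.

\medskip
{\em Proof of Proposition~\ref{positive}:}

\noindent Define the {\em exit mass} of a state $x$ on a path to be the integral of $|Q_{xx}|$ along that path. Let $\Lambda_i$ be the largest exit mass on the path from the root to leaf $i$, and put $t=\min\{\Lambda_i,1\}$. By continuity, this path has a final portion on which the largest exit mass is exactly $t$. Let $z$ be a state that attains it.

A site that enters this portion in a state other than $z$ stays there with probability at least $e^{-Rt}$. A site that enters in state $z$ leaves it with probability $1-e^{-Rt}$, and then stays in its new state with probability at least $e^{-Rt}$. So, given $R$ and the root state, $x_i\neq z$ with probability at least $e^{-Rt}(1-e^{-Rt})$.

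Choose a leaf $j$ below a different child of the root, so that $x_i$ and $x_j$ are independent given $R$ and the root state. Fix $0<a<b$ with $\PP(a\leq R\leq b)\geq1-c/2$. Since $\PP(x_j=z)\geq c$,
$$\delta\geq\PP(x_j=z,\ x_i\neq z)\geq\frac c2\,e^{-b}(1-e^{-at})\geq c't,\qquad c':=\frac c2\,e^{-b}(1-e^{-a}).$$

If $\delta\geq c'$, the claim is vacuous once $C\geq(c')^{-2}$. Otherwise $t<1$, and so $\Lambda_i\leq\delta/c'$ for every $i$. Given $R$, the number of substitutions on the whole tree is then dominated by a Poisson variable with mean $Rnr\delta/c'$. The probability of two or more substitutions is therefore at most $\frac12\EE[R^2](nr\delta/c')^2$. A two-state pattern whose bipartition is not a split of $\T$ needs at least two substitutions, and the result follows.
\hfill$\Box$

\section{Concluding comments}

When all sites have one rate, the history of an edge enters the data only through a single transition matrix, and this is why LogDet can ignore it. When rates vary, the history enters through a matrix-valued function of the rate. Our results show that this difference decides whether the tree is identifiable. For a gamma distribution of rates, an assumption that the process is {\em nearly} homogeneous, however tight, does not by itself ensure that any method is consistent.

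The results have clear limits. Theorem~\ref{main} does not say that weak drift can overturn a strong signal. Under condition (a), Step 2 uses only sets $S$ of size at most $n$, so Step 3 allows $\epsilon$ to be proportional to $\eta^n$ for small $\eta$. We have not estimated the constant, which may be very small, and the number of pieces that we use grows rapidly with $n$. The processes in Theorem~\ref{universal} have very long pendant edges and extreme rate matrices, and we do not offer them as biologically plausible. Their role is to show that, in those two settings, any conclusion about the tree must rest on restrictions (or a prior) placed on the process. None of our results concerns the full distribution in the narrower model where each edge of the tree of {\em sampled} taxa has just one rate matrix.

Three questions seem worth pursuing. First, can conditions (b) and (c) of Theorem~\ref{main} be imposed together, so that only the exchange rates of the GTR model drift? Second, how long an interior edge can a given amount of drift hide in a quartet of DNA sequences? Third, Proposition~\ref{positive} concerns trees on which most sites are constant. For a known gamma shape and unmerged states, is every sufficiently large standard tree with branch lengths in a fixed range also safe from imitation by unrestricted processes on other trees?

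\section{Appendix}
{\bf Proofs of Lemmas~\ref{brouwer} and \ref{moments}}.

\medskip
{\em Proof of Lemma~\ref{brouwer}.}
The continuous map $Y\mapsto P+Y-\Psi(Y)$ sends $B$ into itself. By Brouwer's theorem it has a fixed point $Y$, and there $\Psi(Y)=P$.
\hfill$\Box$

\medskip
{\em Proof of Lemma~\ref{moments}.}
If $\F$ is separating and $g_1,\ldots,g_p\in\A$ are linearly independent, then the linear map
\begin{equation}
\label{onto}
\F\to{\mathbb R}^p,\qquad\phi\mapsto(\EE[\phi g_1],\ldots,\EE[\phi g_p])
\end{equation}
is onto, since otherwise a nonzero combination of the $g_j$ would be orthogonal to all of $\F$. In particular $\F$ has infinite dimension.

We first construct $\phi^*_h\in\F_h$, for $h=1,\ldots,m$ in turn. Let $W_h$ be the span of the functions $\phi^*_Sw_j$ with $S\subseteq\{1,\ldots,h\}$, where $\phi^*_\emptyset=1$. We require that
\begin{itemize}
\item[(1)] these $2^hq$ functions are linearly independent;
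\item[(2)] $\EE[\phi_h^*w]=0$ for all $w\in W_{h-1}$.
\end{itemize}
Condition (1) holds for $h=0$. Suppose it holds for $h-1$, and let $p=\dim W_{h-1}$. Choose a subspace $\mathcal H\subset\F_h$ of dimension $2p$ whose members all satisfy (2).

There are points $R_1,\ldots,R_{2p}$ such that evaluation at the first $p$ is one-to-one on $W_{h-1}$, evaluation at the last $p$ is one-to-one on $W_{h-1}$, and evaluation at all $2p$ is one-to-one on $\mathcal H$. Indeed, each requirement says that a certain determinant is nonzero. Each determinant is an analytic function of $(R_1,\ldots,R_{2p})$ that is not identically zero, so their product is not identically zero.

Let $\phi_h^*\in\mathcal H$ take the value $0$ at the first $p$ points and $1$ at the last $p$. Suppose that $w+\phi^*_hw'=0$ with $w,w'\in W_{h-1}$. The first $p$ points give $w=0$, and the last $p$ then give $w'=0$. This proves (1) for $h$, and completes the construction.

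Now choose a finite-dimensional $\G_h\subseteq\F_h$ that contains $\phi^*_h$, and on which the map (\ref{onto}) for the basis $\{\phi^*_Sw_j\}$ of $W_{h-1}$ is still onto. Consider the polynomial map
$$\Theta(\phi_1,\ldots,\phi_m)=\big(\EE[\phi_Sw_j]\big)_{S\neq\emptyset,\,j}$$
on $\prod_h\G_h$, and group its components according to the largest element $h$ of $S$. By (2), $\Theta(\phi^*)=0$. The components in group $h$ depend only on $\phi_1,\ldots,\phi_h$, and their derivative with respect to $\phi_h$ at $\phi^*$ is the surjection just chosen. So the derivative of $\Theta$ at $\phi^*$ is block triangular with surjective diagonal blocks, and is therefore onto. By the implicit function theorem, $\Theta$ has a continuous right inverse on a neighbourhood of $0$.
\hfill$\Box$

\end{document}
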